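\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\tr{\mathrm{tr}}
\def\cN{\mathcal{N}} \def\cF{\mathcal{F}} \def\risk{\mathcal{R}}
\def\bA{\mathbf{A}} \def\bE{\mathbf{E}} \def\bG{\mathbf{G}} \def\bH{\mathbf{H}}
\def\bI{\mathbf{I}} \def\bM{\mathbf{M}} \def\bP{\mathbf{P}} \def\bV{\mathbf{V}}
\def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bZ{\mathbf{Z}}
\def\bb{\mathbf{b}} \def\bc{\mathbf{c}} \def\be{\mathbf{e}} \def\bg{\mathbf{g}}
\def\bq{\mathbf{q}} \def\br{\mathbf{r}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}}
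\def\bbeta{\boldsymbol{\beta}} \def\bgamma{\boldsymbol{\gamma}}
\def\btheta{\boldsymbol{\theta}} \def\bdelta{\boldsymbol{\delta}}
\def\beps{\boldsymbol{\varepsilon}} \def\bGamma{\boldsymbol{\Gamma}}
\def\bPsi{\boldsymbol{\Psi}} \def\bLambda{\boldsymbol{\Lambda}}
\def\bOmega{\boldsymbol{\Omega}} \def\bSigma{\boldsymbol{\Sigma}}
\def\LTB{\mathsf{LTB}} \def\LSA{\mathsf{LSA}} \def\gap{\mathsf{Gap}}
\def\GD{{\mathsf{GD}\text{-}\bbeta}}

\title{The Approximation Gap of Linear Self-Attention:\\ A Short Proof and the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Wu, and Bartlett that separates \emph{linear self-attention} (LSA) from a \emph{linear Transformer block} (LTB) for in-context linear regression with prior mean $\bbeta^*$. We replace their moment expansion by a sign symmetry and a count of positive eigenvalues. With $M$ context examples and feature covariance $\bH$, this shows that the optimal risks differ by at least $\|\bbeta^*\|_{\bH}^2/(M+1)$. The constant is sharp, and the bound implies every lower bound on the gap that the original argument establishes. The original statement contains one further term, which we show to be false in general. Our argument also gives short proofs of their description of all optimal LTB models and of their convergence theorem for gradient flow.
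\end{abstract}

\section{Introduction}
A Transformer performs \emph{in-context learning} (ICL) when it solves a new task from examples in its prompt, with its weights held fixed. Linear regression is the standard test case \citep{garg2022}. When the task prior is centered, the best single layer of \emph{linear self-attention} (LSA) takes one preconditioned step of gradient descent (GD) from the origin \citep{ahn2023,mahankali2023}.

\citet{zwb2024}, abbreviated ZWB below, considered a prior with mean $\bbeta^*\neq0$. They compared LSA with a \emph{linear Transformer block} (LTB), in which attention is followed by a linear multi-layer perceptron (MLP). Their main result, Theorem 4.1, says that the optimal LTB risk does not depend on $\bbeta^*$, while LSA pays an extra $\Omega(\|\bbeta^*\|_{\bH}^2/M)$. Their proof computes the risk of an arbitrary model in closed form, using fourth moments of the features, the task, and the noise. It then regroups the terms and completes several squares. All references to their statements are to the arXiv version of February 2024.

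\paragraph{Our contributions.}
We prove the gap without evaluating the risk. Once the labels are centered, the error splits into orthogonal odd and even parts. The odd part is the error of a GD step. Given the task, each coordinate of the even part is a constant plus a Gaussian quadratic form with at most $2M$ eigenvalues of each sign. Such a form fluctuates too much to cancel the constant. This has the following consequences.
\begin{itemize}
\item We obtain the approximation gap with constant $1/(M+1)$ in place of $2/(3(M+1))$. No larger constant depending only on $M$ is possible.
\item We correct the statement of the theorem. The printed bound is a maximum of two terms, and the second cannot be proved because it has counterexamples. We recover it on a larger range than the original argument covers.
\item We deduce the other three theorems of ZWB (Theorems 5.2, 5.3, and 6.3), including the rank-deficient cases.
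\end{itemize}
No result of ZWB is used in the proofs.

\paragraph{Paper organization.}
Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.setup} fixes the setting. Section~\ref{sec.gap} states the gap theorem, whose entire proof is in Appendices~\ref{app.split} and~\ref{app.gap}. Sections~\ref{sec.opt} and~\ref{sec.train} treat optimal models and training, and Section~\ref{sec.end} concludes.

\paragraph{Notation.}
For $\bH\succeq0$, put $\|\bz\|_{\bH}^2=\bz^\top\bH\bz$, and let $\bH^{-1/2}$ be the pseudo-inverse of $\bH^{1/2}$. We freely use that $\bH\bz=0$ is equivalent to $\bH^{1/2}\bz=0$, and that $\bH\bZ\bH=0$ is equivalent to $\bH^{1/2}\bZ\bH^{1/2}=0$. The bottom right entry of a matrix is $[\,\cdot\,]_{-1,-1}$.

\section{Related Works}\label{sec.related}

\paragraph{Centered priors.}
\citet{oswald2023} constructed LSA weights that perform a GD step, and \citet{ahn2023} and \citet{mahankali2023} proved that such a step is optimal. The use of parity in this problem is not ours. \citet{mahankali2023} discard terms of odd degree in the labels, and \citet[Proposition 1]{li2024} reduce linear attention to preconditioned GD when odd moments vanish. The optimal preconditioner is computed by \citet{wu2023} and \citet[Theorem 1]{li2024}, and Appendix~\ref{app.gd} repeats that calculation. For a centered prior, the even part of the error can be set to zero. Here it cannot, and our new step is to bound it from below.

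\paragraph{Priors with a non-zero mean.}
The closest work is ZWB, which contains the only earlier proof of the gap that we know. The setting and the shifted parameters $\bA,\bb$ in Appendix~\ref{app.split} are theirs. \citet{xie2025} study multi-head LSA with a non-zero prior mean. They analyze stationary points in the long-context limit and observe a gap at finite context length in experiments. We consider a single head and every finite context length.

\section{Preliminaries}\label{sec.setup}

\paragraph{Model input.}
The context consists of $\bX\in\R^{M\times d}$, with rows $\bx_i^\top$, and labels $\by\in\R^M$. The query is $\bx\in\R^d$ and its label is $y$. The token matrix and the mask are
\[
\bE=\begin{pmatrix}\bX^\top&\bx\\ \by^\top&0\end{pmatrix},\qquad
\bM=\begin{pmatrix}\bI_M&0\\0&0\end{pmatrix}.
\]

\paragraph{LTB and LSA models.}
The class $\cF_\LTB$ consists of the functions
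\begin{equation}\label{eq.model}
f(\bE)=\Big[\bW_2^\top\bW_1\Big(\bE+\frac1M\bW_P^\top\bW_V\bE\bM\bE^\top\bW_K^\top\bW_Q\bE\Big)\Big]_{-1,-1}.
\end{equation}
All weight matrices have $d+1$ columns. The pairs $(\bW_K,\bW_Q)$, $(\bW_P,\bW_V)$, and $(\bW_1,\bW_2)$ have $d_k\ge d$, $d_v\ge d+1$, and $d_f\ge1$ rows, respectively. The class $\cF_\LSA$ is obtained by fixing $\bW_1=\bW_2=\bI$ and allowing any $d_v\ge1$. Only the following named blocks enter the output, where $\bV_{11}\in\R^{d\times d}$, $\bgamma,\bv_{12},\bv_{21}\in\R^d$, and $v_{-1}\in\R$:
\begin{equation}\label{eq.blocks}
\bW_2^\top\bW_1=\begin{pmatrix}*&*\\ \bgamma^\top&*\end{pmatrix},\quad
\bW_2^\top\bW_1\bW_P^\top\bW_V=\begin{pmatrix}*&*\\ \bv_{21}^\top&v_{-1}\end{pmatrix},\quad
\bW_K^\top\bW_Q=\begin{pmatrix}\bV_{11}&*\\ \bv_{12}^\top&*\end{pmatrix}.
\end{equation}

\paragraph{Tasks and ICL risk.}
The risk is $\risk(f)=\E(f(\bE)-y)^2$ under the following distribution.

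\begin{assumption}[Data distribution]\label{ass}
Fix $\bbeta^*\in\R^d$, $\bH,\bPsi\succeq0$, and $\sigma\ge0$. The variables
\[
\btheta\sim\cN(0,\bPsi),\qquad \bx,\bx_1,\dots,\bx_M\sim\cN(0,\bH),\qquad
\beps\sim\cN(0,\sigma^2\bI_M),\qquad \varepsilon\sim\cN(0,\sigma^2)
\]
are independent. The labels are $\by=\bX(\bbeta^*+\btheta)+\beps$ and $y=\bx^\top(\bbeta^*+\btheta)+\varepsilon$.
\end{assumption}

We abbreviate $s=\tr(\bH\bPsi)+\sigma^2$.

\section{A Sharp Bound on the Benefit of the MLP Component}\label{sec.gap}
Our main result concerns
\[
\gap:=\inf_{f\in\cF_\LSA}\risk(f)-\inf_{f\in\cF_\LTB}\risk(f).
\]

\begin{theorem}[Approximation gap]\label{thm.gap}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item The value $\inf_{f\in\cF_\LTB}\risk(f)$ is the same for all $\bbeta^*$.
\item The gap satisfies
\[
\frac{1}{M+1}\|\bbeta^*\|_{\bH}^2\ \le\ \gap\ \le\ \|\bbeta^*\|_{\bH}^2 .
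\]
In particular, $\inf_{f\in\cF_\LSA}\risk(f)$ varies with $\bbeta^*$ unless $\bH=0$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app.split} and~\ref{app.gap}. It needs no rank condition and no knowledge of the optimal models. The only fourth moment it evaluates is that of a scalar standard Gaussian.

\paragraph{Comparison with the original statement.}
Theorem 4.1 of ZWB states the lower bound as
\begin{equation}\label{eq.printed}
\gap\ge\max\Big\{\frac{2}{3(M+1)},\ \frac{\kappa}{(M+1)^2}\Big\}\|\bbeta^*\|_{\bH}^2,
\qquad \kappa:=\frac{s^2}{\tr((\bH\bPsi)^2)}.
\end{equation}
Theorem~\ref{thm.gap} always improves the first term, and it gives all of \eqref{eq.printed} when $\kappa\le M+1$.

\emph{Without a restriction on $\kappa$, inequality \eqref{eq.printed} is false.} Take $d=M=1$, $\bH=\bPsi=\bbeta^*=1$, and $\sigma^2=3$. Then $\kappa=16$, so \eqref{eq.printed} asserts $\gap\ge4$. But the zero predictor belongs to $\cF_\LSA$ and has risk $5$, and every predictor has risk at least $\sigma^2=3$. Hence $\gap\le2$.

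The error occurs in the last step of their Appendix B. The calculation there arrives at the coefficient
\[
\frac1{M+1}-\frac{s^2/(M+1)^2}{2\,\tr((\bH\bPsi)^2)+\frac{3M+2}{M(M+1)}s^2},
\]
which is smaller than ours. The term $\kappa/(M+1)^2$ is deduced from it under a condition equivalent to $\kappa\le 2(M+1)/3$, and this condition is then dropped. Thus Theorem~\ref{thm.gap} contains every bound on the gap that their argument proves. Their qualitative conclusion is unaffected.

The next result shows that our constant is optimal, and that the restriction $\kappa\le M+1$ is necessary up to a factor of two.

\begin{proposition}[Sharpness]\label{prop.sharp}
Fix $M\ge1$. Let $d=1$, $\bH=1$, $\bPsi=\psi\in(0,1]$, and $\sigma^2=1-\psi$, so that $\kappa=\psi^{-2}$.
\begin{itemize}
\item We have $\gap\le\frac{2}{M+2}\|\bbeta^*\|_{\bH}^2$. Hence \eqref{eq.printed} fails whenever $\kappa\ge2(M+1)$ and $\bbeta^*\ne0$.
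\item For suitable $\bbeta^*=\bbeta^*(\psi)\neq0$, the ratio $\gap/\|\bbeta^*\|_{\bH}^2$ tends to $1/(M+1)$ as $\psi\to0$.
\end{itemize}
\end{proposition}

Appendix~\ref{app.sharp} gives the two constructions.

\section{Optimal LTB Models Take One GD Step}\label{sec.opt}
We next recover Theorems 5.2 and 5.3 of ZWB by examining the equality case of the same argument.

\paragraph{The $\GD$ models.}
One GD step from $\bbeta\in\R^d$ with matrix stepsize $\bGamma\in\R^{d\times d}$ gives the predictor
\[
f_{\bbeta,\bGamma}(\bE)=\Big\langle\bbeta-\frac1M\bGamma\bX^\top(\bX\bbeta-\by),\ \bx\Big\rangle .
\]
These functions form the class $\cF_\GD$. Define
\[
\bLambda=\bH^{1/2}\bPsi\bH^{1/2},\quad
\bOmega=\frac{(M+1)\bLambda+s\bI}{M},\quad
\bGamma^*=\bPsi\bH^{1/2}\bOmega^{-1}\bH^{-1/2},\quad
\risk^*=\sigma^2+\tr(\bLambda-\bLambda^2\bOmega^{-1}).
\]
Here, as implicitly in ZWB, we take $s>0$, which is exactly the condition for $\bOmega$ to be invertible.

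\begin{theorem}[Optimal $\GD$ models]\label{thm.gd}
Under Assumption~\ref{ass} with $s>0$, the following hold.
\begin{itemize}
\item We have $\cF_\GD\subseteq\cF_\LTB$, and both classes have minimal risk $\risk^*$.
\item The model $f_{\bbeta,\bGamma}$ is optimal if and only if $\bH(\bbeta-\bbeta^*)=0$ and $\bH(\bGamma-\bGamma^*)\bH=0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Optimal LTB models]\label{thm.ltb}
Under Assumption~\ref{ass} with $s>0$, the following hold.
\begin{itemize}
\item Every minimizer in $\cF_\LTB$, and hence every minimizer in $\cF_\GD$, equals $f_{\bbeta^*,\bGamma^*}$ almost surely.
\item If $\mathrm{rank}(\bH^{1/2}\bPsi^{1/2})\ge2$, the blocks \eqref{eq.blocks} define a minimizer if and only if
\begin{equation}\label{eq.five}
\begin{gathered}
v_{-1}\ne0,\qquad \bH\bv_{12}=0,\qquad \bH(\bv_{21}+v_{-1}\bbeta^*)=0,\qquad \bH(\bgamma-\bbeta^*)=0,\\
\bH\big(v_{-1}\bV_{11}+v_{-1}\bbeta^*\bv_{12}^\top-\bGamma^{*\top}\big)\bH=0 .
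\end{gathered}
\end{equation}
For $\bH\succ0$, these equations determine all the blocks from $v_{-1}$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app.gd} and~\ref{app.ltb}. The rank condition is needed only to identify the parameters.

\section{Training of $\GD$}\label{sec.train}
The estimate behind Theorem~\ref{thm.gap} also controls the gradient flow
\begin{equation}\label{eq.flow}
\dot\bbeta=-\nabla_{\bbeta}\risk(f_{\bbeta,\bGamma}),\qquad
\dot\bGamma=-\nabla_{\bGamma}\risk(f_{\bbeta,\bGamma}).
\end{equation}
Let $\bP$ be the orthogonal projection onto the image of $\bH$. The following is Theorem 6.3 of ZWB, which we prove in Appendix~\ref{app.flow}.

\begin{theorem}[Convergence]\label{thm.flow}
Under Assumption~\ref{ass} with $s>0$, and from any initialization, $\bP\bbeta(t)\to\bP\bbeta^*$ and $\bP\bGamma(t)\bP\to\bP\bGamma^*\bP$ exponentially fast. The components $\bbeta-\bP\bbeta$ and $\bGamma-\bP\bGamma\bP$ stay constant.
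\end{theorem}

\section{Concluding Remarks}\label{sec.end}
The proof explains the size of the gap. An LTB stores $\bbeta^*$ in the deterministic vector $\bgamma$. An LSA layer must reproduce each coordinate with a quadratic form in the context, and it can do no better than a multiple of $\chi^2_{2M}$. The best such multiple has relative squared error $1/(M+1)$.

\paragraph{Beyond Gaussian data.}
The proof of Theorem~\ref{thm.gap} applies unchanged to any prior that is symmetric about $\bbeta^*$ and has finite fourth moments. It does use Gaussian features and noise, and we leave other distributions open.

\appendix

\section{Variable Transformation and Risk Decomposition}\label{app.split}
Multiplying out \eqref{eq.model} gives $f(\bE)=\langle\bw,\bx\rangle$ with
\[
\bw=\bgamma+\frac1M(\bV_{11}^\top\bX^\top+\bv_{12}\by^\top)(\bX\bv_{21}+v_{-1}\by).
\]
In $\cF_\LTB$ all five blocks are free. Indeed, with $\be$ the last coordinate vector, take $\bW_2^\top\bW_1=\be(\bgamma^\top,1)$ and $\bW_P^\top\bW_V=\be(\bv_{21}^\top,v_{-1})$, and let the last column of $\bW_K^\top\bW_Q$ vanish. These products have ranks at most $1$, $1$, and $d$, so they are realizable. In $\cF_\LSA$ we have $\bgamma=0$, and the other four blocks are free for the same reason.

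Center the labels by setting $\br=\by-\bX\bbeta^*=\bX\btheta+\beps$, and make the bijective change of parameters
\[
\bA=\bV_{11}^\top+\bv_{12}\bbeta^{*\top},\qquad
\bb=\bv_{21}+v_{-1}\bbeta^*,\qquad \bc=\bv_{12},\qquad u=v_{-1}.
\]
Then
\begin{equation}\label{eq.w}
\bw=\bgamma+\frac1M(\bA\bX^\top+\bc\br^\top)(\bX\bb+u\br)
=\bgamma+\frac1M\bGamma\bX^\top\br+\bq,
\end{equation}
where
\begin{equation}\label{eq.q}
\bGamma:=u\bA+\bc\bb^\top,\qquad
\bq:=\frac1M\big(\bA\bX^\top\bX\bb+u\|\br\|^2\bc\big).
\end{equation}

\begin{lemma}[Odd and even parts]\label{lem.split}
Let $L(\bGamma)=\E\|\frac1M\bGamma\bX^\top\br-\btheta\|_{\bH}^2$, a function that does not depend on $\bbeta^*$. Then
\begin{equation}\label{eq.split}
\risk(f)=\sigma^2+L(\bGamma)+\E\|\bgamma-\bbeta^*+\bq\|_{\bH}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Averaging over $\bx$ and $\varepsilon$ gives $\risk(f)=\sigma^2+\E\|\bw-\bbeta^*-\btheta\|_{\bH}^2$. By \eqref{eq.w},
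\[
\bw-\bbeta^*-\btheta=\Big(\frac1M\bGamma\bX^\top\br-\btheta\Big)+(\bgamma-\bbeta^*+\bq).
\]
The map $(\bX,\btheta,\beps)\mapsto(\bX,-\btheta,-\beps)$ preserves the distribution and sends $\br$ to $-\br$. It negates the first bracket and fixes the second, so the cross term has mean zero.
\end{proof}

\section{Proof of Theorem~\ref{thm.gap}}\label{app.gap}
We use a one-sided form of the familiar inequality $(\tr\,\bZ)^2\le\mathrm{rank}(\bZ)\,\tr(\bZ^2)$ for symmetric matrices.

\begin{lemma}[Gaussian quadratic forms]\label{lem.quad}
Let $\bg\sim\cN(0,\bI_n)$, and let $Q$ be a quadratic form on $\R^n$ that vanishes on a subspace of codimension at most $2M$. Then $\E(a+Q(\bg))^2\ge a^2/(M+1)$ for all $a\in\R$.
\end{lemma}

\begin{proof}
After a rotation, $Q(\bg)=\sum_j\lambda_jg_j^2$. Its mean is $m=\sum_j\lambda_j$ and its variance is $v=2\sum_j\lambda_j^2$. Negating both $a$ and $Q$ if necessary, assume $m\ge0$. The span of the eigenvectors with $\lambda_j>0$ meets the given subspace only at $0$, so at most $2M$ eigenvalues are positive. By Cauchy--Schwarz,
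\[
m^2\le\Big(\sum_{\lambda_j>0}\lambda_j\Big)^2\le2M\sum_j\lambda_j^2=Mv .
\]
Therefore $\E(a+Q(\bg))^2=(a+m)^2+v\ge(a+m)^2+m^2/M\ge a^2/(M+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.gap}]
\textbf{Step 1: bound the even part.}
Condition on $\btheta$. Then $(\bX,\br)$ is a linear function of a standard Gaussian vector $\bg$. By \eqref{eq.q}, each coordinate of $\bH^{1/2}\bq$ is a quadratic form in $\bg$ that vanishes under the $2M$ linear equations $\bX\bb=0$, $\br=0$. Apply Lemma~\ref{lem.quad} with $a$ the corresponding coordinate of $\bH^{1/2}(\bgamma-\bbeta^*)$. Summing over coordinates and averaging over $\btheta$ gives
\begin{equation}\label{eq.even}
\E\|\bgamma-\bbeta^*+\bq\|_{\bH}^2\ge\frac{\|\bgamma-\bbeta^*\|_{\bH}^2}{M+1}.
\end{equation}

\textbf{Step 2: compare the classes.}
The choice $u=1$, $\bb=\bc=0$ gives $\bq=0$ and leaves $\bGamma=\bA$ arbitrary. Taking also $\bgamma=\bbeta^*$ removes the last term of \eqref{eq.split}, so
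\begin{equation}\label{eq.inf}
\inf_{f\in\cF_\LTB}\risk(f)=\sigma^2+\inf L ,
\end{equation}
which does not depend on $\bbeta^*$. For LSA we have $\bgamma=0$, so \eqref{eq.split} and \eqref{eq.even} give $\gap\ge\|\bbeta^*\|_{\bH}^2/(M+1)$. The same choice of $u,\bb,\bc$ gives $\gap\le\|\bbeta^*\|_{\bH}^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm.gd}}\label{app.gd}
\begin{proof}
\textbf{Step 1: minimize the odd part.}
We have $\E[\bX^\top\br\btheta^\top]=M\bH\bPsi$. Lemma~\ref{lem.moment}, applied given $\btheta$, yields $\E[\bX^\top\br\br^\top\bX]=M^2\bH^{1/2}\bOmega\bH^{1/2}$. With $\bG=\bH^{1/2}\bGamma\bH^{1/2}$, it follows that
\[
L(\bGamma)=\tr(\bG\bOmega\bG^\top)-2\,\tr(\bG\bLambda)+\tr\,\bLambda .
\]
Since $\bLambda$ and $\bOmega$ commute, $\bH^{1/2}\bGamma^*\bH^{1/2}=\bOmega^{-1}\bLambda\bH^{-1/2}\bH^{1/2}=\bLambda\bOmega^{-1}$. Completing the square gives
\begin{equation}\label{eq.L}
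\sigma^2+L(\bGamma)=\risk^*+\big\|\bH^{1/2}(\bGamma-\bGamma^*)\bH^{1/2}\bOmega^{1/2}\big\|_F^2 .
\end{equation}

\textbf{Step 2: read off the equality case.}
By \eqref{eq.inf} and \eqref{eq.L}, the minimal LTB risk is $\risk^*$. By \eqref{eq.split} and \eqref{eq.even}, it is attained exactly when
\begin{equation}\label{eq.opt}
\bH(\bGamma-\bGamma^*)\bH=0,\qquad \bH(\bgamma-\bbeta^*)=0,\qquad \bH\bq=0\ \text{ almost surely}.
\end{equation}
The model $f_{\bbeta,\bGamma}$ is the LTB with $(\bgamma,\bA,\bb,\bc,u)=(\bbeta,\bGamma,\bbeta^*-\bbeta,0,1)$. For this model the second condition implies the third, because $\bH\bb=0$ forces $\bX\bb=0$ almost surely. Both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm.ltb}}\label{app.ltb}
\begin{proof}
\textbf{Step 1: identify the function.}
Almost surely, $\bx$ and $\bX^\top\br$ lie in the image of $\bH$. So \eqref{eq.w} and \eqref{eq.opt} give $f(\bE)=\langle\bbeta^*+\frac1M\bGamma^*\bX^\top\br,\bx\rangle=f_{\bbeta^*,\bGamma^*}(\bE)$.

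\textbf{Step 2: identify the parameters.}
In the new variables, \eqref{eq.five} reads
\[
u\ne0,\qquad \bH\bc=0,\qquad \bH\bb=0,\qquad \bH(\bgamma-\bbeta^*)=0,\qquad \bH(u\bA-\bGamma^*)\bH=0 .
\]
These conditions imply \eqref{eq.opt} by \eqref{eq.q}. Conversely, assume \eqref{eq.opt}. The matrix $\bH^{1/2}(u\bA+\bc\bb^\top)\bH^{1/2}=\bLambda\bOmega^{-1}$ has rank at least two, so $u\neq0$ and $\bH^{1/2}\bA\bH^{1/2}\ne0$. The condition $\bH\bq=0$ says that
\[
u\|\br\|^2\,\bH\bc=-\bH\bA\bX^\top\bX\bb\quad\text{almost surely}.
\]
Given $\bX$, the right side is constant, while $\br\sim\cN(0,\bSigma)$ with $\bSigma=\bX\bPsi\bX^\top+\sigma^2\bI$. Since $\E\,\tr\,\bSigma=Ms>0$, with positive probability $\bSigma\ne0$, and then $\|\br\|^2$ is not conditionally constant. Hence $\bH\bc=0$ and both sides vanish. Lemma~\ref{lem.moment} with $\tau=0$ now gives
\[
0=\E\|\bA\bX^\top\bX\bb\|_{\bH}^2\ge M\|\bb\|_{\bH}^2\,\|\bH^{1/2}\bA\bH^{1/2}\|_F^2 ,
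\]
so $\bH\bb=0$. The last two conditions follow from \eqref{eq.opt} and $\bH\bc=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop.sharp}}\label{app.sharp}
\begin{proof}
All parameters are scalars, $s=1$, and $\bGamma^*>0$. By \eqref{eq.split}, any LSA model with $u\bA+\bc\bb=\bGamma^*$ shows that $\gap\le\E(\bq-\bbeta^*)^2$. Since $\chi_n^2$ has mean $n$ and variance $2n$,
\begin{equation}\label{eq.chi}
\E\Big(\frac{\chi_n^2}{n+2}-1\Big)^2=\frac{2}{n+2}.
\end{equation}

For the first claim, take $u=1$, $\bc=0$, $\bA=\bGamma^*$, and $\bb=M\bbeta^*/((M+2)\bGamma^*)$. Then $\bq=\bbeta^*\|\bX\|^2/(M+2)$, and \eqref{eq.chi} applies with $n=M$.

For the second, take $\bbeta^*=(M+1)\bGamma^*/M$, $u=\bb=1$, and $\bA=\bc=\bGamma^*/2$. Then
\[
\frac{\bq}{\bbeta^*}=\frac{\|\bX\|^2+\|\br\|^2}{2M+2}.
\]
Write $\br=\sqrt\psi\,\xi\bX+\sqrt{1-\psi}\,\bg$, where $\xi\in\R$ and $\bX,\bg\in\R^M$ are independent standard Gaussians. As $\psi\to0$ we have $\br\to\bg$ in $L^4$, so the numerator converges in $L^2$ to a $\chi^2_{2M}$ variable. By \eqref{eq.chi}, $\limsup\gap/\|\bbeta^*\|_{\bH}^2\le1/(M+1)$. Theorem~\ref{thm.gap} supplies the matching lower bound.
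\end{proof}

\section{Proof of Theorem~\ref{thm.flow}}\label{app.flow}
\begin{proof}
By \eqref{eq.split}, $\risk(f_{\bbeta,\bGamma})=\sigma^2+L(\bGamma)+D(\bbeta,\bGamma)$ with
\[
D(\bbeta,\bGamma)=\E\big\|(\bI-\bGamma\bX^\top\bX/M)(\bbeta-\bbeta^*)\big\|_{\bH}^2 .
\]
Since $\bX=\bX\bP$ almost surely, the risk depends only on $\bdelta=\bP(\bbeta-\bbeta^*)$ and $\bZ=\bP(\bGamma-\bGamma^*)\bP$. The complementary components are therefore constant under \eqref{eq.flow}. We may assume $\bH\ne0$, and let $\lambda$ be its least positive eigenvalue. As $D$ is a quadratic form in $\bdelta$, inequality \eqref{eq.even} gives
\[
\frac{\mathrm d}{\mathrm dt}\|\bdelta\|^2=-4D\le-\frac{4\lambda}{M+1}\|\bdelta\|^2 .
\]
The risk is convex in $\bGamma$ for fixed $\bbeta$. Using this, then \eqref{eq.L} with $\bOmega\succeq(s/M)\bI$ and $D\ge0$, we get
\[
\frac{\mathrm d}{\mathrm dt}\|\bZ\|_F^2
\le2\big(\risk(f_{\bbeta,\bGamma^*})-\risk(f_{\bbeta,\bGamma})\big)
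\le2D(\bbeta,\bGamma^*)-\frac{2s\lambda^2}{M}\|\bZ\|_F^2 .
\]
Here $D(\bbeta,\bGamma^*)\le C\|\bdelta\|^2$ for a constant $C$. By Gr\"onwall's inequality the trajectory is bounded, so it exists for all time, and both $\bdelta$ and $\bZ$ decay exponentially.
\end{proof}

\section{A Technical Lemma}
The following standard identity is not needed for Theorem~\ref{thm.gap}.

\begin{lemma}\label{lem.moment}
Fix $\bb\in\R^d$ and $\tau\ge0$. Let $\bz=\bX\bb+\tau\bg$, where $\bg\sim\cN(0,\bI_M)$ is independent of $\bX$. Then
\[
\E[\bX^\top\bz\bz^\top\bX]=M(M+1)\bH\bb\bb^\top\bH+M(\|\bb\|_{\bH}^2+\tau^2)\bH .
\]
\end{lemma}

\begin{proof}
The left side is $\sum_{i,j}\E[z_iz_j\bx_i\bx_j^\top]$. Each term with $i\ne j$ equals $\bH\bb\bb^\top\bH$ by independence. For centered jointly Gaussian scalars, $\E[Z^2UV]=\E[Z^2]\E[UV]+2\E[ZU]\E[ZV]$ \citep{isserlis1918}. So each term with $i=j$ equals $(\|\bb\|_{\bH}^2+\tau^2)\bH+2\bH\bb\bb^\top\bH$.
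\end{proof}

\end{document}
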